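# A Weil-type lower bound on the recovery threshold of linear matdot codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed matrix multiplication with straggler tolerance over $\mathbb F_q$ is studied for linear codes that use the matdot (inner product) subdivision into $m$ blocks. For square $q$, we prove that every such code tolerating $s$ stragglers has recovery threshold at least $2m-1+c\min\{s,m/\sqrt q\}$, provided that $m\ge Cq$ and $s\ge C\sqrt q$. Here $c,C>0$ are absolute constants. For non-square $q$ of characteristic $p$, the same holds with $pq$ in place of $q$. Consequently, for square $q$ and a fixed fraction of stragglers, algebraic geometry codes attain the least possible asymptotic excess over $2m-1$, up to a factor independent of $q$. Over the same fields, we deduce that the asymptotic gap in the product Singleton bound, for codes whose square has a fixed relative distance, has order exactly $1/\sqrt q$.

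## 1 Introduction

### 1.1 Statement of the problem

A master node wants to multiply two large matrices $A$ and $B$ over $\mathbb F_q$ with the help of $N$ worker nodes. Some workers, the stragglers, may never answer. In the matdot approach [4], $A$ is cut into $m$ blocks of columns and $B$ into $m$ blocks of rows, so that
$$AB=A_1B_1+\dots+A_mB_m .$$
Each worker multiplies an $\mathbb F_q$-linear combination of the $A_j$ by an $\mathbb F_q$-linear combination of the $B_j$. The **recovery threshold** $R$ is the least number such that $AB$ can be obtained from any $R$ answers. The code then tolerates $s=N-R$ stragglers.

When $N\le q$, Reed–Solomon codes give $R=2m-1$ [4], and no linear code tolerating a straggler does better [18, Lemma 1]. We call
$$\Delta:=R-(2m-1)$$
the **defect** of the code. We ask how large the defect must be when the field is small compared with the number of workers.

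### 1.2 State of the art and our bound

Two algebraic families allow $N>q$. The first uses curves [5, 10, 19]. A curve of genus $g$ gives defect at most $2g$ [10], but it needs a rational point for each worker. By the Hasse–Weil bound, this forces $g$ to be at least of order $N/\sqrt q$ when $N$ is large.

To get around the shortage of rational points, Fidalgo-Díaz and Martínez-Peñas [6] proposed a second family, based on polynomials in several variables. Their codes are arbitrarily long, but their defects are large. For example, one of their codes over $\mathbb F_{32}$ has $m=2106$ and $R=31744$. They also show that their monomial construction is trivial for $q=2$ [6, Prop. 5]. This leaves open whether better exponents, other polynomials, or codes with no algebraic origin can escape the limitation that affects curves.

The known lower bounds do not decide this. Those in [5, 19] concern specific constructions from function fields. The general bounds in [11, 18] do not depend on $q$. The classical Griesmer bound leads only to a defect of order $m/q$ (see Corollary 4).

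The same gap appears for componentwise squares of codes. The product Singleton bound [14] states that $d(\mathcal C^2)\le\max\{1,N-2m+2\}$ for a code $\mathcal C$ of length $N$ and dimension $m$. For square $q$, algebraic geometry codes come within $O(N/\sqrt q)$ of it. Mirandola and Zémor [12] classified the cases of equality. Couvreur, Tanisali and Zémor [3] recently studied MDS codes whose square has dimension one above the minimum, where elliptic codes appear. We know of no such classification for a growing defect.

In this work we show that, for square $q$, the limitation of curves holds for all linear matdot codes. Let $r$ be the least power of the characteristic with $r\ge\max\{\sqrt q,32\}$. If $s>r$ and $m\ge10^6r^2$, then Theorem 2 gives
$$\Delta\ \ge\ \min\left\{\frac{s}{10^3},\ \frac{m}{10^9\,r}\right\}.$$
For a fixed fraction of stragglers and $N\to\infty$, it follows that the optimal value of $\Delta/N$ has order exactly $1/\sqrt q$. This holds as $q$ ranges over the squares, or over the powers of a fixed prime. The same is true of the gap in the product Singleton bound (Corollary 3).

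The result determines an order of magnitude. Its constants are not optimized, and for fields of practical size Corollary 4 is numerically stronger. For prime $q$ it gives only the order $1/q$. The model does not include finer subdivisions of the matrices, or workers that compute in an extension field.

The proof does not construct a curve. The parity checks satisfied by the workers' answers behave like a Riemann–Roch space on a curve of genus $\Delta$, and Plünnecke's inequality replaces the additivity of degrees. The Frobenius map then produces words with more zeros, counted with multiplicity, than their degree allows.

Several ingredients have known origins. Studying the dual of a product of codes, after puncturing, comes from [14, 12, 3]. The proof of Plünnecke's inequality is due to Petridis [13], and a linear version appears in [9]. Using Frobenius powers to force zeros of high multiplicity is the idea behind the methods of Stepanov–Bombieri [2] and Stöhr–Voloch [15] for curves.

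## 2 Preliminaries. Products of codes

Throughout, $q=p^a$ with $p$ prime, and $r$ is the least power of $p$ such that $r\ge\max\{\sqrt q,32\}$. Thus $r=\sqrt q$ for squares $q\ge1024$, and $r\le32\,p^{\lceil a/2\rceil}$ in general.

A code is a linear subspace of $\mathbb F_q^X$, where $X$ is a finite nonempty set of coordinates. Words are multiplied componentwise. The product $\mathcal E\mathcal F$ of two codes is the span of the products of their words. We put $\mathcal E^0=\langle\mathbf 1\rangle$, where $\mathbf 1$ is the all-one word. If $\mathbf 1\in\mathcal E$, then $\mathcal E^k\subseteq\mathcal E^{k+1}$.

**Notation 1.** The minimum distance of $\mathcal E$ is $d(\mathcal E)$. The set of common zeros of its words is $Z(\mathcal E)$, and $\operatorname{supp}\mathcal E=X\setminus Z(\mathcal E)$. For $T\subseteq X$, we write $\mathcal E|_T$ for the projection onto $T$ and $\mathcal E_T$ for the subcode of words vanishing on $T$. The $\mathcal E$-rank of $T$ is $\dim\mathcal E|_T$. The set $T$ is $\mathcal E$-independent if its $\mathcal E$-rank is $|T|$.

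The following facts are immediate.

- **(F1)** $Z(\mathcal E\mathcal F)=Z(\mathcal E)\cup Z(\mathcal F)$.
- **(F2)** If $\mathcal E'\subseteq\mathcal E$ has codimension $c$, then $Z(\mathcal E')$ has $\mathcal E$-rank at most $c$.
- **(F3)** An $\mathcal E$-independent subset of $\operatorname{supp}\mathcal F$ is $\mathcal E\mathcal F$-independent.

We begin with a variant of the Cauchy–Davenport inequality for codes (compare [14, Lemma 6]).

**Lemma 1.** *Let $\mathcal B\ne0$, and let $T\subseteq\operatorname{supp}\mathcal B$ be $\mathcal E$-independent. If no nonzero word of $\mathcal B$ is supported in $Z(\mathcal E_T)$, then $\dim\mathcal E\mathcal B\ge\dim\mathcal B+|T|$.*

*Proof.* By (F3), $\mathcal E\mathcal B$ projects onto $\mathbb F_q^T$. The kernel contains $\mathcal E_T\mathcal B$, so it suffices to show that $\dim\mathcal E_T\mathcal B\ge\dim\mathcal B$.

Extend scalars to $\overline{\mathbb F}_q$, which changes neither the dimensions nor the hypotheses. A vector space over an infinite field is not a finite union of proper subspaces. Hence some word of $\mathcal E_T$ has zero set exactly $Z(\mathcal E_T)$. Multiplication by this word is injective on $\mathcal B$. ∎

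**Lemma 2.** *Suppose that $Z(\mathcal E)=Z(\mathcal B)=\emptyset$ and $d(\mathcal B)\ge|X|/3$. Put $D=\dim\mathcal E\mathcal B-\dim\mathcal B$. Then $\dim\mathcal E\le4D+3$.*

*Proof.* Lemma 1 with $T=\emptyset$ gives $D\ge0$. Suppose that $\dim\mathcal E\ge4(D+1)$. Choose disjoint sets $T_1,\dots,T_4$ of size $D+1$ whose union is $\mathcal E$-independent.

By Lemma 1, each $Z(\mathcal E_{T_i})$ contains the support of a nonzero word of $\mathcal B$, so it has at least $|X|/3$ elements. On the other hand, $Z(\mathcal E_{T_i})$ indexes the columns of a generator matrix of $\mathcal E$ that lie in the span of the columns in $T_i$. These four spans are independent and no column is zero. The four sets are therefore disjoint, which is impossible. ∎

**Definition 1.** A code $\mathcal V$ is **$(t,h)$-uniform** if every set of $\mathcal V$-rank at most $t$ has at most $h$ elements.

Uniformity is preserved by projecting onto a subset of the coordinates, and by multiplying by a word without zeros. By (F2), a subcode of codimension at most $t$ in a $(t,h)$-uniform code has at most $h$ common zeros.

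**Remark 1.** On a curve of genus $g$, the evaluation code of a divisor of degree $h$, with $g\le h<|X|$, is $(h-g,h)$-uniform. In what follows, $h$ plays the role of the degree and $h-t$ that of the genus.

**Lemma 3.** *Let $\mathcal V$ be $(t,h)$-uniform with $\mathbf 1\in\mathcal V$. Every set $Y\subseteq X$ with $|Y|>kh$ contains a $\mathcal V^k$-independent set $T$ such that $|T|=kt$ and $|Z((\mathcal V^k)_T)|\le kh$.*

*Proof.* We use induction on $k$, taking $T=\emptyset$ for $k=0$. Let $T$ be the set obtained for $k-1$, and put $\mathcal K=(\mathcal V^{k-1})_T$. The set $Y\setminus Z(\mathcal K)$ has more than $h$ elements. It therefore contains a $\mathcal V$-independent set $T'$ of size $t$, which is disjoint from $T$.

The subcode $\mathcal V^{k-1}$ of $\mathcal V^k$ projects onto $\mathbb F_q^T$. The subcode $\mathcal K\mathcal V$ vanishes on $T$ and projects onto $\mathbb F_q^{T'}$ by (F3). Hence $T\cup T'$ is $\mathcal V^k$-independent. Finally, $(\mathcal V^k)_{T\cup T'}$ contains $\mathcal K\mathcal V_{T'}$, which has at most $(k-1)h+h$ common zeros by (F1). ∎

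**Corollary 1.** *Let $\mathcal V$ be as in Lemma 3, let $\mathcal F$ be any code, and let $\mathcal B\neq0$ satisfy $d(\mathcal B)>kh+|Z(\mathcal F)|$. Then*
$$\dim\mathcal F\mathcal V^k\mathcal B\ge\dim\mathcal B+kt .$$

*Proof.* Apply Lemma 3 to $Y=\operatorname{supp}\mathcal B\setminus Z(\mathcal F)$. The resulting set $T$ is $\mathcal F\mathcal V^k$-independent by (F3). The code $(\mathcal F\mathcal V^k)_T$ contains $\mathcal F\cdot(\mathcal V^k)_T$, so it has fewer than $d(\mathcal B)$ common zeros. Now use Lemma 1. ∎

The matching upper bound is Plünnecke's inequality. We include Petridis' argument [13] to make clear that zero divisors cause no difficulty.

**Lemma 4.** *Let $\mathcal B\ne0$, and let $D\ge0$ be a real number with $\dim\mathcal E\mathcal B\le\dim\mathcal B+D$. There is a nonzero subcode $\mathcal B'\subseteq\mathcal B$ such that, for all $k\ge1$,*
$$\dim\mathcal E^k\mathcal B'\le\left(1+\frac{D}{\dim\mathcal B}\right)^k\dim\mathcal B' .$$
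*In particular, $\dim\mathcal E^k\mathcal B'\le\dim\mathcal B'+1.001\,kD$ whenever $1000\,kD\le\dim\mathcal B$.*

*Proof.* Choose a nonzero $\mathcal B'\subseteq\mathcal B$ minimizing $\kappa=\dim\mathcal E\mathcal B'/\dim\mathcal B'$. Then $\kappa\le1+D/\dim\mathcal B$. We claim that $\dim\mathcal C\mathcal E\mathcal B'\le\kappa\dim\mathcal C\mathcal B'$ for every code $\mathcal C$.

The claim is clear for $\mathcal C=0$. Assume it for $\mathcal C_0$, let $\mathcal C=\mathcal C_0+\langle\mathbf c\rangle$, and put $\mathcal K=\{\mathbf b\in\mathcal B':\mathbf c\mathbf b\in\mathcal C_0\mathcal B'\}$. Then
$$\dim\mathcal C\mathcal B'=\dim\mathcal C_0\mathcal B'+\dim\mathcal B'-\dim\mathcal K .$$
We have $\mathbf c\,\mathcal E\mathcal K\subseteq\mathcal C_0\mathcal E\mathcal B'$, and $\dim\mathcal E\mathcal K\ge\kappa\dim\mathcal K$ by minimality. Hence
$$\dim\mathcal C\mathcal E\mathcal B'\le\dim\mathcal C_0\mathcal E\mathcal B'+\dim\mathcal E\mathcal B'-\dim\mathcal E\mathcal K\le\kappa\dim\mathcal C\mathcal B' ,$$
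which proves the claim.

Taking $\mathcal C=\mathcal E^{k-1}$ gives the first inequality by induction on $k$. The second follows from $e^x\le1+1.001x$ for $0\le x\le0.001$. ∎

## 3 A Weil-type bound for products of codes

### 3.1 The Frobenius map

Let $\sigma$ raise every coordinate to the power $r$. It is a ring automorphism of $\mathbb F_q^X$. It sends codes to codes of the same dimension and commutes with products.

The inverse of $\sigma$ raises every coordinate to some power $r'\le r$. Indeed, if $r\le q$ we can take $r'=q/r$, and otherwise we can take some $r'<q$. Therefore
$$\sigma(\mathcal E)\subseteq\mathcal E^r\ \text{ for every code }\mathcal E,\qquad\sigma^{-1}(\mathcal E)\subseteq\mathcal E^r\ \text{ if }\mathbf 1\in\mathcal E. \tag{1}$$

The next proposition uses both inclusions. Informally, it finds products of only $r$ words that vanish to order $r$ at $2t$ coordinates.

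**Proposition 1.** *Let $t\ge r$ be an integer, and let $\mathcal V$ be a code with*
$$\mathbf 1\in\mathcal V,\qquad\dim\mathcal V^{32}\ge32t,\qquad\dim\mathcal V^{2r}\le10rt .$$
*Then there are a $\mathcal V^{32}$-independent set $T$ of size $2t$ and subcodes $\mathcal F_1,\dots,\mathcal F_r\subseteq\mathcal V$, each of codimension at most $t$, such that*
$$\mathcal F_1\cdots\mathcal F_r\,\mathcal V^{192r}\subseteq\big((\mathcal V^{193})_T\big)^r. \tag{2}$$

*Proof.* Put $\mathcal U=\mathcal V^{32}$, and fix a $\mathcal U$-independent set $T^*$ of size $32t$. For $P\in T^*$, choose $\mathbf x_P\in\mathcal U$ equal to $1$ at $P$ and to $0$ on $T^*\setminus\{P\}$. Writing $\mathcal U_P$ for $\mathcal U_{\{P\}}$, define
$$\mathcal G_P=\mathcal V\cap\big(\mathcal V\sigma(\mathcal U_P)\big),\qquad e_P=\dim\mathcal V-\dim\mathcal G_P .$$

*Step 1: the numbers $e_P$ are small on average.* Let $\mathcal M=\mathcal V\sigma(\mathcal U)$, which contains $\mathcal V$. Applying $\sigma^{-1}$, and using (1) and $r\ge32$, we get
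$$\dim\mathcal M=\dim\sigma^{-1}(\mathcal V)\,\mathcal U\le\dim\mathcal V^{r+32}\le10rt .$$
Consider the natural map
$$\mathcal M\longrightarrow\bigoplus_{Q\in T^*}\mathcal M/\mathcal V\sigma(\mathcal U_Q).$$
Let $\mathbf f\in\mathcal V$ and $P\in T^*$. The image of $\mathbf f\sigma(\mathbf x_P)$ is zero in every component $Q\ne P$, because $\mathbf x_P\in\mathcal U_Q$. In component $P$ it is the class of $\mathbf f$, because $\mathbf x_P-\mathbf 1\in\mathcal U_P$. So the image of the map contains $\bigoplus_P\mathcal V/\mathcal G_P$, and
$$\sum_{P\in T^*}e_P\le10rt .$$

*Step 2: choice of $T$ and of the $\mathcal F_i$.* Let $T$ consist of $2t$ points of $T^*$ with the smallest values of $e_P$. Comparing with the other $30t$ points gives $e_P\le r/3$ for all $P\in T$.

Split $T$ into $r$ parts $T_1,\dots,T_r$, each of size at most $\lceil2t/r\rceil\le3t/r$. Then
$$\mathcal F_i=\bigcap_{P\in T_i}\mathcal G_P$$
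has codimension at most $t$ in $\mathcal V$. The product $\mathcal F=\mathcal F_1\cdots\mathcal F_r$ satisfies
$$\mathcal F\subseteq\mathcal V^r,\qquad\mathcal F\subseteq\mathcal V^r\sigma(\mathcal U_P)\quad\text{for every }P\in T. \tag{3}$$

*Step 3: from single points to the whole of $T$.* Put $\mathcal J=(\mathcal U^2)_T$ and $\mathbf x_0=\mathbf 1-\sum_{P\in T}\mathbf x_P$. Then $\mathbf x_0\in\mathcal J$, and $\mathbf x_P\,\mathcal U_P\subseteq\mathcal J$ for $P\in T$. Since $\mathbf 1=\sigma(\mathbf x_0)+\sum_{P\in T}\sigma(\mathbf x_P)$, relations (3) and (1) give
$$\mathcal F\subseteq\mathcal F\sigma(\mathbf x_0)+\sum_{P\in T}\mathcal F\sigma(\mathbf x_P)\subseteq\mathcal V^r\sigma(\mathcal J)\subseteq\mathcal V^r\mathcal J^r. \tag{4}$$

*Step 4: proof of (2).* The subcode $\mathcal U$ of $\mathcal U^2$ projects onto $\mathbb F_q^T$, so $\mathcal U^2=\mathcal U+\mathcal J$. Hence
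$$\mathcal U^{6r}=(\mathcal U+\mathcal J)^{3r}=\sum_{j=0}^{3r}\mathcal J^j\,\mathcal U^{3r-j}.$$
Recall that $\mathcal J\subseteq\mathcal U^2$. For $j\le r$, the $j$-th term lies in $\mathcal U^{3r+j}\subseteq\mathcal U^{4r}$. For $j\ge r$, it lies in $\mathcal J^r\mathcal U^{r+j}\subseteq\mathcal J^r\mathcal U^{4r}$. Therefore
$$\mathcal F\,\mathcal U^{6r}\subseteq\mathcal F\,\mathcal U^{4r}+\mathcal F\mathcal J^r\mathcal U^{4r}\subseteq\mathcal V^r\mathcal J^r\mathcal U^{4r}=(\mathcal V\mathcal J\mathcal U^4)^r,$$
where we used (4) on the first summand and $\mathcal F\subseteq\mathcal V^r$ on the second. Finally, $\mathcal U^{6r}=\mathcal V^{192r}$ and $\mathcal V\mathcal J\mathcal U^4\subseteq(\mathcal V^{193})_T$. ∎

### 3.2 A bound on the length

In the language of Remark 1, the left side of (2) has degree about $192rt$, while the right side has degree about $(193-2)rt$. The results of Section 2 make this comparison rigorous when the length is large.

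**Theorem 1.** *Let $t,h$ be integers with $r\le t\le h\le1.001\,t$. Let $\mathcal V$ and $\mathcal B$ be codes of length $n$ over $\mathbb F_q$ such that*

1. *$\mathcal V$ is $(t,h)$-uniform and contains $\mathbf 1$,*
2. *$\dim\mathcal B\ge n/3$ and $d(\mathcal B)\ge n/3$,*
3. *$\dim\mathcal V\mathcal B\le\dim\mathcal B+h$.*

*Then $n<10^6\,rt$.*

*Proof.* Suppose that $n\ge10^6rt$. Apply Lemma 4 to $\mathcal V$ and $\mathcal B$ with $D=h$. Let $\mathcal B_0$ be the resulting subcode, and let $m_0$ be its dimension. Since $7000\,rh\le n/3$, we have
$$\dim\mathcal V^k\mathcal B_0\le m_0+1.0021\,kt\qquad\text{for }1\le k\le7r. \tag{5}$$
Corollary 1 (with $\mathcal F=\langle\mathbf 1\rangle$) and Lemma 4, both for $k=1$, give
$$t\le\dim\mathcal V\mathcal B_0-m_0\le\frac{h\,m_0}{\dim\mathcal B}.$$
Thus $m_0\ge n/3.003\ge n/4$.

Now replace $\mathcal V$ and $\mathcal B_0$ by their projections onto $X=\operatorname{supp}\mathcal B_0$. Condition 1 and inequality (5) still hold. Moreover, $Z(\mathcal B_0)=\emptyset$ and $n/3\le d(\mathcal B_0)\le|X|\le n$.

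Lemma 2 and (5) give $\dim\mathcal V^{2r}\le8.02\,rt+3\le10rt$. Lemma 3 gives $\dim\mathcal V^{32}\ge32t$, because $|X|>32h$. So Proposition 1 applies. With its notation, put
$$\mathcal F=\mathcal F_1\cdots\mathcal F_r,\qquad\mathcal H=(\mathcal V^{193})_T .$$
By uniformity and (F1), $|Z(\mathcal F)|\le rh$.

The code $\mathcal V^{193}\mathcal B_0$ projects onto $\mathbb F_q^T$ by (F3), and $\mathcal H\mathcal B_0$ lies in the kernel. As $193\le7r$, inequality (5) yields
$$\dim\mathcal H\mathcal B_0\le m_0+1.0021\cdot193\,t-2t\le m_0+191.5\,t .$$
Apply Lemma 4 again, now to $\mathcal H$ and $\mathcal B_0$ with $D=191.5\,t$. Since $1000\,rD\le n/4\le m_0$, there is a nonzero subcode $\mathcal B_1\subseteq\mathcal B_0$ with
$$\dim\mathcal H^r\mathcal B_1\le\dim\mathcal B_1+191.7\,rt .$$
On the other hand, $d(\mathcal B_1)\ge n/3>192rh+|Z(\mathcal F)|$. Hence Corollary 1 gives
$$\dim\mathcal F\mathcal V^{192r}\mathcal B_1\ge\dim\mathcal B_1+192\,rt .$$
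These two inequalities contradict the inclusion $\mathcal F\mathcal V^{192r}\subseteq\mathcal H^r$ of (2). ∎

## 4 Linear matdot codes

We work in the linear model of [18], for the matdot subdivision.

**Definition 2.** A **linear matdot code** over $\mathbb F_q$ with $m$ blocks and $N$ workers is a list of row vectors $\mathbf u_i,\mathbf v_i\in\mathbb F_q^m$, for $1\le i\le N$. Worker $i$ computes
$$C_i=\Big(\sum_{j=1}^m u_{ij}A_j\Big)\Big(\sum_{j=1}^m v_{ij}B_j\Big).$$
A **decoder** is a word $\mathbf w\in\mathbb F_q^N$ such that $\sum_iw_i\mathbf u_i^{\mathsf T}\mathbf v_i=I_m$. Equivalently, $\sum_iw_iC_i=AB$ for all $A$ and $B$.

The code **tolerates $s$ stragglers** if, for every set of at most $s$ workers, some decoder vanishes on that set. For the largest such $s$, the recovery threshold is $R=N-s$ and the defect is $\Delta=R-2m+1$.

**Remark 2.** The matdot codes of [4, 5, 6, 10] all have this form. For instance, a solution of [6, Problem 2] with exponents $\mathbf a_j,\mathbf b_j$ gives $u_{ij}=P_i^{\mathbf a_j}$ and $v_{ij}=P_i^{\mathbf b_j}$, where $P_i$ is the $i$-th evaluation point. For large matrices, nothing is lost by assuming that decoding is linear (see Appendix A).

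### 4.1 The code of parity checks

In this subsection we fix a linear matdot code that tolerates $t+1$ stragglers, where $t\ge0$, and we put $h=N-2m$. Define
$$\mathcal A=\{(\mathbf x\cdot\mathbf u_i)_i:\mathbf x\in\mathbb F_q^m\},\qquad\mathcal B=\{(\mathbf y\cdot\mathbf v_i)_i:\mathbf y\in\mathbb F_q^m\},\qquad\mathcal W=(\mathcal A\mathcal B)^\perp .$$

Every decoder $\mathbf w$ satisfies $\sum_iw_i(\mathbf x\cdot\mathbf u_i)(\mathbf y\cdot\mathbf v_i)=\mathbf x\cdot\mathbf y$. So $\mathcal A$ and $\mathcal B$ have dimension $m$, and none of their nonzero words is supported in the zero set of a decoder. The decoders form a coset of $\mathcal W$. By the definition of $\mathcal W$,
$$\mathcal W\mathcal B\subseteq\mathcal A^\perp,\qquad\mathcal W\mathcal A\subseteq\mathcal B^\perp,\qquad\text{and hence}\qquad\dim\mathcal W\mathcal B\le m+h. \tag{6}$$

The master node needs only one linear function of the answers, so the definition does not require $\mathcal A\mathcal B$ to have a large minimum distance. The next two lemmas provide the structure we use instead.

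**Lemma 5.**

1. *No nonzero word of $\mathcal A$ or $\mathcal B$ is supported in a set of $\mathcal W$-rank at most $t$.*
2. *Every nonzero subcode $\mathcal C$ of $\mathcal A$ or $\mathcal B$ satisfies $\dim\mathcal W\mathcal C\ge\dim\mathcal C+t$. In particular, $h\ge t$.*
3. *$\mathcal W$ is $(t,h)$-uniform.*

*Proof.* For item 1, let $Y$ have $\mathcal W$-rank at most $t$. Let $\widetilde{\mathcal W}$ be the span of $\mathcal W$ and one decoder, so that it contains all decoders. The $\widetilde{\mathcal W}$-rank of $Y$ is at most $t+1$. Hence $\widetilde{\mathcal W}_{Y'}=\widetilde{\mathcal W}_Y$ for some $Y'\subseteq Y$ with $|Y'|\le t+1$. Some decoder vanishes on $Y'$, and it then vanishes on $Y$. This proves item 1.

For item 2, the set $\operatorname{supp}\mathcal C$ has $\mathcal W$-rank greater than $t$ by item 1. Choose a $\mathcal W$-independent subset $T$ of size $t$ in it. By (F2) and item 1, Lemma 1 applies and gives the inequality. Taking $\mathcal C=\mathcal B$ and using (6), we get $h\ge t$.

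For item 3, let $Y$ have $\mathcal W$-rank at most $t$. Then so does $Z(\mathcal W_Y)$, by (F2). Item 1 and Lemma 1, with $\mathcal E=\mathcal W_Y$ and $T=\emptyset$, give $\dim\mathcal W_Y\mathcal B\ge m$.

The code $\mathcal W_Y\mathcal B$ is supported in the complement $Y^c$ and is orthogonal to $\mathcal A|_{Y^c}$. The latter has dimension $m$ by item 1. Thus $2m\le N-|Y|$, that is, $|Y|\le h$. ∎

With $t=s-1$, item 2 recovers the known inequality $\Delta\ge0$ for $s\ge1$.

**Lemma 6.** *If $h<2t$, then $d(\mathcal A)\ge m$ and $d(\mathcal B)\ge m$. If in addition $m>2h+2$, then $\mathcal W$ contains a word of weight at least $2m$.*

*Proof.* Suppose that a nonzero word of $\mathcal B$ has support $S$ with $|S|<m$. Then $\mathcal B'=\mathcal B_{S^c}$ and $\mathcal A'=\mathcal A_S$ are both nonzero. The code $\mathcal W\mathcal B'$ is supported in $S$ and is orthogonal to $\mathcal A|_S$. Likewise, $\mathcal W\mathcal A'$ is supported in $S^c$ and is orthogonal to $\mathcal B|_{S^c}$. By item 2 of Lemma 5,
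$$\dim\mathcal B'+t\le|S|-(m-\dim\mathcal A'),\qquad\dim\mathcal A'+t\le|S^c|-(m-\dim\mathcal B').$$
Adding these gives $2t\le h$, a contradiction. So $d(\mathcal B)\ge m$, and $d(\mathcal A)\ge m$ by symmetry.

Now let $S$ be the support of a word of $\mathcal W$, and suppose that $|S|<2m$. By (6), $\dim\mathcal A|_S+\dim\mathcal B|_S\le|S|$. By symmetry we may assume that $\dim\mathcal B|_S\le|S|/2$. Then $\mathcal B_S$ has dimension at least $m-|S|/2>0$ and is supported on $N-|S|$ coordinates. The Singleton bound gives
$$m\le N-|S|-\big(m-|S|/2\big)+1,$$
so $|S|\le2h+2$. Thus every word of $\mathcal W$ has weight at most $2h+2$ or at least $2m$.

By uniformity, $|Z(\mathcal W)|\le h$. The average weight in $\mathcal W$ is therefore at least $(1-1/q)(N-h)\ge m>2h+2$, and some word has weight at least $2m$. ∎

### 4.2 A bound on the recovery threshold

**Theorem 2.** *Consider a linear matdot code over $\mathbb F_q$ with $m$ blocks, $N$ workers and recovery threshold $R=N-s$. If $s>r$ and $m\ge10^6r^2$, then*
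$$R\ \ge\ 2m-1+\min\left\{\frac{s}{10^3},\ \frac{m}{10^9\,r}\right\}.$$

*Proof.* Suppose that the defect $\Delta\ge0$ is smaller than both terms of the minimum. Put $t=\max\{r,1000\Delta\}$. Then $t<s$ and $m\ge10^6rt$.

Delete any $s-t-1$ workers. The remaining code tolerates $t+1$ stragglers and has $R+t+1=2m+h$ workers, where
$$h=t+\Delta\le1.001\,t .$$
Let $\mathcal B$ and $\mathcal W$ be the codes attached to it in Subsection 4.1. By Lemma 6, some $\mathbf w\in\mathcal W$ has a support $X$ of size $n$ with $2m\le n\le2m+h$. Define
$$\mathcal V=(\mathbf w|_X)^{-1}\,\mathcal W|_X,\qquad\mathcal B^*=\mathcal B|_X .$$

We check the three conditions of Theorem 1.

1. The code $\mathcal V$ contains $\mathbf 1$, and it is $(t,h)$-uniform by Lemma 5.
2. At most $h$ coordinates lie outside $X$, and $d(\mathcal B)\ge m$ by Lemma 6. So $\dim\mathcal B^*=m$ and $d(\mathcal B^*)\ge m-h$. Both are at least $n/3$, because $m\ge4h$.
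3. By (6), $\dim\mathcal V\mathcal B^*\le\dim\mathcal W\mathcal B\le m+h$.

Theorem 1 now gives $2m\le n<10^6rt$, a contradiction. ∎

### 4.3 Squares of codes and optimality

Codes whose square has a large minimum distance give matdot codes through systematic encoding, as is done for Reed–Solomon codes in [4].

**Construction 1 (Systematic).** Let $\mathcal C\subseteq\mathbb F_q^N$ have dimension $m$, and let $d=d(\mathcal C^2)$. Take as $\mathbf u_i=\mathbf v_i$ the transposed columns of a systematic generator matrix of $\mathcal C$. The indicator word of the information set is a decoder. The code $\mathcal W=(\mathcal C^2)^\perp$ projects onto any $d-1$ coordinates, so this decoder can be modified to vanish on them. Hence the resulting matdot code tolerates $d-1$ stragglers.

Applying Theorem 2 to Construction 1 strengthens the product Singleton bound.

**Corollary 2.** *Let $\mathcal C\subseteq\mathbb F_q^N$ have dimension $m\ge10^6r^2$, and suppose that $d=d(\mathcal C^2)>r+1$. Then*
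$$d\ \le\ N-2m+2-\min\left\{\frac{d-1}{10^3},\ \frac{m}{10^9\,r}\right\}.$$

We now compare these bounds with algebraic geometry codes. Fix $0<\delta<1$ and consider sequences of codes over $\mathbb F_q$ with $N\to\infty$.

- Let $\rho_q(\delta)$ be the supremum of $\limsup m/N$ over sequences of linear matdot codes with $\liminf s/N\ge\delta$.
- Let $\alpha_q(\delta)$ be the supremum of $\limsup(\dim\mathcal C)/N$ over sequences of codes with $\liminf d(\mathcal C^2)/N\ge\delta$.

Let $A(q)$ be Ihara's constant, the upper limit of the largest ratio between the number of rational points and the genus of a curve over $\mathbb F_q$, as the genus grows. For square $q$, $A(q)=\sqrt q-1$ [8, 16, 17]. For $q=p^{2k+1}$ with $k\ge1$, $A(q)$ is at least the harmonic mean of $p^k-1$ and $p^{k+1}-1$ [1].

**Corollary 3.** *For every prime power $q$ and $0<\delta<1$,*
$$\min\left\{\frac{\delta}{10^3},\ \frac{1-\delta}{3\cdot10^9\,r}\right\}\ \le\ 1-\delta-2\rho_q(\delta)\ \le\ 1-\delta-2\alpha_q(\delta)\ \le\ \frac{2}{A(q)}.$$
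*In particular, for fixed $\delta$, both $\rho_q(\delta)$ and $\alpha_q(\delta)$ equal*
$$\frac{1-\delta}{2}-\Theta\!\left(\frac1{\sqrt q}\right)$$
*as $q\to\infty$ through the squares, or through the powers of a fixed prime. The implied constants depend on $\delta$ and, in the second case, on the prime.*

*Proof.* For the first inequality, take a sequence of matdot codes with $\liminf s/N\ge\delta$ and $m/N\to\rho$. Put $\varepsilon=1-\delta-2\rho$. The case $\rho=0$ is trivial. If $\rho>0$, Theorem 2 applies for large $N$ and gives
$$\varepsilon\ge\min\{\delta/10^3,\ \rho/(10^9r)\}.$$
If $\varepsilon\ge\rho/(10^9r)$, then $1-\delta=\varepsilon+2\rho\le3\cdot10^9r\,\varepsilon$, as required.

The second inequality follows from Construction 1.

The third is known [14, Sec. 4]. Take curves of genus $g$ with $N+1$ rational points and $g/N\to1/A(q)$. The one-point code of length $N$ and degree $e=\lfloor(1-\delta)N/2\rfloor$ has dimension at least $e+1-g$. Its square has minimum distance at least $N-2e\ge\delta N$.

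The last assertion follows from $r\le32\,p^{\lceil a/2\rceil}$ and from $A(q)\ge p^{\lfloor a/2\rfloor}-1$ for $a\ge2$. ∎

**Remark 3.** Taking $\delta=1/2$ in Corollary 3 gives $A(q)=O(\sqrt q)$ for square $q$. Thus Theorem 2 implies the Drinfeld–Vlăduţ bound [17] for these fields, up to a constant factor. For odd exponents $a$, our argument loses a factor $\sqrt p$. We do not know whether the order $1/\sqrt q$ remains a lower bound over prime fields.

### 4.4 Very small fields

When $q$ is very small, combining Lemma 6 with a classical bound gives better constants than Theorem 2, although its order in $q$ is only $1/q$.

**Corollary 4.** *Every linear matdot code over $\mathbb F_q$ with $s=N-R\ge1$ satisfies*
$$\Delta\ \ge\ \min\left\{s-1,\ \frac12\sum_{i\ge1}\left\lfloor\frac{m-1}{q^i}\right\rfloor-1\right\}.$$
*In particular, $R\ge\frac52m-O(\log m)$ if $q=2$ and $s\ge m/2$.*

*Proof.* Assume that $s\ge\Delta+2$, and delete $s-\Delta-2$ workers. Lemma 6 applies to the remaining code with $t=\Delta+1$ and $h=2\Delta+1$. It gives a code of length $2m+2\Delta+1$, dimension $m$ and minimum distance at least $m$. The Griesmer bound [7] yields
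$$2m+2\Delta+1\ \ge\ \sum_{i=0}^{m-1}\left\lceil\frac m{q^i}\right\rceil=2m-1+\sum_{i\ge1}\left\lfloor\frac{m-1}{q^i}\right\rfloor .$$
For $q=2$, the last sum is $m-O(\log m)$. ∎

## Appendix A. Nonlinear decoding

Suppose that each block $A_j$ has at least $m$ columns, and that the answers of the workers outside a set $S$ determine $AB$ through an arbitrary function. We show that some decoder in the sense of Definition 2 vanishes on $S$.

Let $M\in\mathbb F_q^{m\times m}$. Take the first row of $A_j$ to be the $j$-th unit vector. Take the first column of $B_k$ to be the $k$-th column of $M$, padded with zeros. Set all other entries to zero. Then $A_jB_k=M_{jk}E$, where $E$ has a single nonzero entry, equal to $1$, in position $(1,1)$. Hence
$$C_i=(\mathbf u_iM\mathbf v_i^{\mathsf T})E,\qquad AB=\operatorname{tr}(M)E .$$

Comparing with $M=0$, we see that $\operatorname{tr}(M)=0$ whenever $\mathbf u_iM\mathbf v_i^{\mathsf T}=0$ for all $i\notin S$. The trace is therefore a linear combination of these linear forms in $M$, and its coefficients give the required decoder. So, for matrices of this size, our lower bounds hold for arbitrary decoding functions.
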